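# Edge pinning and a transported Gauss–Newton method for total variation regularised impedance tomography in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed Gauss–Newton methods for total variation regularised electrical impedance tomography (EIT) are known to approach critical points of the discretised objective. We ask whether they find the minimiser. We work in the plane, with the conductivity known near the boundary, around a non-degenerate minimiser consisting of one smooth resistive inclusion. We show that every nearby smooth shape, with a suitable contrast, is a fixed point of the relaxed method for all parameter values. Hence no mesh-independent convergence rate exists. Adding a deformation field to the convex subproblem removes these fixed points. If the global minimiser is unique, the resulting method converges to it from every BV initial iterate of nearly optimal value. The rate is $O(1/k)$ in value and $O(k^{-1/2})$ in $L^1$, without a proximal term or an injective Jacobian. We verify the hypotheses for resistive discs of any contrast, in the continuum model with finitely many suitable voltages and suitable data. For such discs we also obtain exact recovery and a square-root rate in the noise level.

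## 1 Introduction

A standard way to reconstruct a discontinuous conductivity $\sigma$ from boundary data $y$ is to solve

$$
\min_\sigma\ J(\sigma):=\tfrac12|\Lambda(\sigma)-y|^2+\alpha\operatorname{TV}(\sigma),\tag{1.1}
$$

where $\Lambda$ is the nonlinear forward map of EIT. Jauhiainen, Kuusela, Seppänen and Valkonen [18] introduced for this problem the *relaxed inexact proximal Gauss–Newton* method (RIPGN). It linearises $\Lambda$, decreases the resulting convex functional, and moves part of the way to the point found. In finite dimensions, they prove that the iterates approach a component of the set of critical points. This leaves open whether the method reaches the minimiser, even from a good initial iterate, and whether its speed survives mesh refinement.

We answer both questions in the plane, near a non-degenerate minimiser with one sharp resistive inclusion (Assumption 2.1).

- *RIPGN pins edges.* The minimiser lies in an infinite-dimensional family of fixed points, one for each nearby smooth shape. All of them are strict local minimisers in $L^\infty$ (Theorem 2.3).
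- *Transport releases them.* We add a deformation field to the subproblem, which stays convex. If the minimiser is unique, the new method converges to it from a whole sublevel set of $J$ in BV, at the rate $O(1/k)$ in value (Theorem 2.4).
- *The hypotheses can be verified.* They hold for resistive discs in the continuum model, with suitable voltages and data (Theorem 5.1). They persist under perturbation of the data (Proposition A.1).

Pinning occurs because moving an edge is not a small perturbation in $L^\infty$, so the Jacobian misjudges its effect at first order. The main work lies in the positive result. It rests on a growth estimate and an error bound (Theorem 2.2) for *all* nearby conductivities of bounded variation. These include smeared edges and arbitrary small inclusions, for which the electric field need not be bounded.

### Optimisation methods for total variation

Local convergence of proximal Gauss–Newton methods is known when the Jacobian is injective [24]. With finitely many measurements and an unknown in BV, it never is. For total variation penalties on the leading coefficient of an elliptic equation, Alalabi, Bociu and Manns [3] prove convergence of a trust-region method to first-order stationary points. Our pinned points satisfy the analogous stationarity condition.

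Much more is known for *linear* forward maps with $C^1$ kernels. De Castro, Duval and Petit [13] prove stability of piecewise constant solutions under a non-degenerate source condition. Cristinelli, Iglesias and Walter [10] obtain linear convergence of a conditional gradient method under related hypotheses. Assumption 2.1 is modelled on these conditions. Those problems are convex, so pinning cannot occur in them.

Combining changes of value with deformations is not a new idea. It appears in metamorphosis models [25] and in the sliding steps of [12]. Stationarity under deformations is used in integer optimal control [22], and Lipschitz-bounded descent fields in shape optimisation [14]. Our contribution is the convergence theory for (1.1).

### Electrical impedance tomography

Minimisers of (1.1) converge as the noise vanishes [23], but the underlying inverse problem is exponentially unstable [21]. Rates follow from source conditions or variational inequalities [8, 17]. To our knowledge, no such condition giving a Hölder rate has been verified for total variation and the nonlinear EIT map. In the unregularised radial problem, no spurious local minima were found in [4]. Those constructed here come from the interaction of total variation with the nonlinearity.

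We use the known shape derivative of the forward map [16, 2]. First-order expansions for thin inhomogeneities go back to [7, 9]. We need a second-order expansion that is uniform over rough perturbations. The passage from a positive second variation to $L^1$-local minimality is in the spirit of [1]. There the competitors are sets, and they enter the equation as a source term.

### Organization

Section 2 contains the algorithm and the convergence results, given Theorem 2.2. Section 3 expands the forward map around an edge, and Section 4 proves Theorem 2.2. Section 5 treats discs, and Appendix A treats perturbations of the data.

## 2 Convergence properties of the relaxed and transported Gauss–Newton methods

### 2.1 Forward model and algorithm

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain, and let $\Omega_0\Subset\Omega_1\Subset\Omega$ be smooth domains. For $0<\sigma_{\min}<b\le\sigma_{\max}$, we minimise $J$ over

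$$
\mathcal A:=\{\sigma\in BV(\Omega)\mid \sigma_{\min}\le\sigma\le\sigma_{\max},\ \sigma=b\text{ in }\Omega\setminus\Omega_0\}.
$$

We write $D\sigma=\nu|D\sigma|$ and $\operatorname{TV}(\sigma)=|D\sigma|(\Omega)$. *Strict* convergence means convergence in $L^1$ together with convergence of $\operatorname{TV}$. For the calculus of BV functions we refer to [5].

There are $M$ excitations. In the complete electrode model, with electrodes $e_l$, contact impedances $\zeta_l$ and voltages $U^i_l$, the potential $u_i^\sigma\in H^1(\Omega)$ solves

$$
\int_\Omega\sigma\nabla u_i^\sigma\cdot\nabla v+\sum_l\zeta_l^{-1}\int_{e_l}(u_i^\sigma-U_l^i)v=0\qquad(v\in H^1(\Omega)).
$$

In the continuum model it solves $\operatorname{div}(\sigma\nabla u_i^\sigma)=0$ with Dirichlet data $f_i$. Except in Section 5, either model is allowed.

The symmetric matrix $\Lambda(\sigma)$ pairs the currents of one excitation with the voltages of another. The norm in (1.1) comes from any inner product $\langle\cdot,\cdot\rangle$ on symmetric matrices. The weak formulations give

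$$
\Lambda(\sigma)_{ik}-\Lambda(\bar\sigma)_{ik}=\int(\sigma-\bar\sigma)\nabla u_i^\sigma\cdot\nabla u_k^{\bar\sigma}.\tag{2.1}
$$

Thus $\Lambda'(\sigma)h=\int hG^\sigma$. Here and below,

$$
G^\sigma:=(\nabla u_i^\sigma\cdot\nabla u_k^\sigma)_{ik},\qquad g^\sigma:=\alpha^{-1}\langle\Lambda(\sigma)-y,G^\sigma\rangle .
$$

Convergence in $L^1$ within $\mathcal A$ implies convergence of the potentials in $H^1$. The map $\Lambda$ extends smoothly to uniformly elliptic symmetric matrix coefficients in $L^\infty$, with derivatives bounded in terms of the ellipticity constants.

Let $\mathcal V:=\{V\in C_c^1(\Omega_0;\mathbb R^2)\mid |DV|\le\frac12\}$, with the operator norm. For $V\in\mathcal V$, the transported conductivity $\sigma_V:=\sigma\circ(\mathrm{Id}+V)^{-1}$ lies in $\mathcal A$. With $P=I+DV$, a change of variables gives

$$
\Lambda(\sigma_V)=\Lambda\bigl(\sigma\det P\,P^{-1}P^{-T}\bigr),\qquad \operatorname{TV}(\sigma_V)=\int|P\nu^\perp|\,d|D\sigma|.\tag{2.2}
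$$

The derivatives at $V=0$ are

$$
(\Lambda^\sharp(\sigma)V)_{ik}=\int\sigma(\operatorname{div}V\,I-DV-DV^T)\nabla u_i^\sigma\cdot\nabla u_k^\sigma,\qquad
\operatorname{TV}^\sharp(\sigma)V=\int\nu^\perp\cdot DV\nu^\perp\,d|D\sigma|.
$$

They require no additional PDE solutions. For $\beta\ge0$, define on $\mathcal A\times\mathcal V$ the convex model

$$
J_\sigma(\rho,V):=\tfrac12\bigl|\Lambda(\sigma)-y+\Lambda'(\sigma)(\rho-\sigma)+\Lambda^\sharp(\sigma)V\bigr|^2+\alpha\operatorname{TV}(\rho)+\alpha\operatorname{TV}^\sharp(\sigma)V+\tfrac\beta2\|\rho-\sigma\|_2^2 .
$$

Its predicted decrease is $\Delta(\sigma):=J(\sigma)-\inf J_\sigma\ge0$.

By a *run of RIPGN* we mean any sequence with

$$
\sigma^{k+1}=(1-w_k)\sigma^k+w_k\rho^k,\qquad \rho^k\in\mathcal A,\qquad J_{\sigma^k}(\rho^k,0)\le J(\sigma^k),
$$

for arbitrary $w_k\in[0,1]$ and $\beta=\beta_k\ge0$. This covers the inexact steps of [18] and the restriction of $\rho^k$ to any finite element space. The forward map is evaluated exactly. The method we propose also uses $V$.

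> **Algorithm 2.1 (Transported Gauss–Newton method).** Choose $\beta\ge0$, $\vartheta\in(0,1)$ and $\sigma^0\in\mathcal A$. For $k\ge0$:
>
> 1. Find $(\rho^k,V^k)\in\mathcal A\times\mathcal V$ with $\Delta_k:=J(\sigma^k)-J_{\sigma^k}(\rho^k,V^k)\ge\vartheta\Delta(\sigma^k)$. If $\Delta_k=0$, keep the iterate fixed from then on.
> 2. Set $\sigma^{k+1}:=\bigl((1-w)\sigma^k+w\rho^k\bigr)\circ(\mathrm{Id}+wV^k)^{-1}$ for the largest $w\in\{1,\frac12,\frac14,\dots\}$ such that $J(\sigma^{k+1})\le J(\sigma^k)-w\Delta_k/2$.

### 2.2 Non-degenerate sharp minimisers

Let $D\Subset\Omega_0$ be bounded by a $C^\infty$ Jordan curve $\Gamma$. Denote its arclength by $\theta$, its tangent by $\tau$, its outer normal by $n$, and its curvature by $\kappa$ (positive for discs). For $\sigma_{\min}<a<b$, let $\hat\sigma=a$ in $D$ and $\hat\sigma=b$ elsewhere.

On a thin tube $U=\{|s|<2r\}\Subset\Omega_0$ we use the coordinates $x=\Gamma(\theta)+sn(\theta)$, so that $dx=(1+\kappa s)\,ds\,d\theta$. Outside $U$ we let $(\tau,n)$ be a constant orthonormal frame. Fix an even cut-off $\chi\in C_c^\infty((-r,r);[0,1])$ equal to one on $[-r/2,r/2]$.

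For small $c\in\mathbb R$ and $d\in C^1(\Gamma)$, put

$$
\Phi_d:=\mathrm{Id}+\chi(s)d(\theta)n,\qquad D_d:=\Phi_d(D),\qquad\Gamma_d:=\partial D_d .
$$

Let $\sigma_{c,d}=a+c$ in $D_d$ and $\sigma_{c,d}=b$ elsewhere. We need two groups of standard estimates.

**(E)** Let $(c,d)$ be small in $\mathbb R\times C^{2,1/4}$. By regularity theory for transmission problems [19, 20], the potentials of $\sigma_{c,d}$ are uniformly $C^2$ in $\Omega_1$ up to either side of $\Gamma_d$, and

$$
\|\nabla(u_i^{\sigma_{c,d}}\circ\Phi_d)-\nabla u_i^{\hat\sigma}\|_{L^\infty(\Omega_1)}\lesssim|c|+\|d\|_{C^{1,1/4}}.
$$

By [15], solutions of $\operatorname{div}(\sigma_{c,d}\nabla\psi)=\operatorname{div}\Xi$ in $\Omega_1$ satisfy $\|\nabla\psi\|_{L^4(\Omega_0)}\lesssim\|\Xi\|_{L^4(\Omega_1)}+\|\nabla\psi\|_{L^2(\Omega_1)}$.

**(P)** Let $E=D_d$, and let $f$ have mean zero on $E$ or on $D\setminus U$. Alternatively, let $E=\Omega\setminus\overline{D_d}$ and $f=0$ outside $\Omega_0$. Then, uniformly for $d$ small in $C^1$,

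$$
\|f\|_{L^2(E)}\lesssim|Df|(E),\qquad\|f\|_{L^1(E)}\lesssim\int_E\operatorname{dist}(x,\Gamma_d)\,d|Df|.
$$

The first is the Sobolev–Poincaré inequality. The second follows from it away from $\Gamma_d$, and by integration along normal lines near $\Gamma_d$.

Set $p:=(\Lambda(\hat\sigma)-y)/\alpha$ and $g:=g^{\hat\sigma}$, and

$$
\mathbf T:=(\partial_\tau u_i^{\hat\sigma}\,\partial_\tau u_k^{\hat\sigma})_{ik},\qquad
\mathbf Q:=(\hat\sigma^2\partial_nu_i^{\hat\sigma}\,\partial_nu_k^{\hat\sigma})_{ik},\qquad
T:=\langle p,\mathbf T\rangle,\qquad Q:=\langle p,\mathbf Q\rangle.
$$

By the transmission conditions, $\mathbf T$ and $\mathbf Q$ are Lipschitz in $U$. Moreover, $g=T+Q/\hat\sigma^2$.

By (2.2), the map $(c,d)\mapsto\Lambda(\sigma_{c,d})$ is smooth near zero in $\mathbb R\times C^1$. Its first derivative at zero is [16, 2]

$$
\Lambda_1[c,d]=c\int_DG^{\hat\sigma}-(b-a)\int_\Gamma\Bigl(\mathbf T+\frac{\mathbf Q}{ab}\Bigr)d\;d\theta .\tag{2.3}
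$$

Its second derivative is a quadratic form $\Lambda_2$ with

$$
|\Lambda_2[c,d]|\lesssim c^2+\epsilon\|d'\|_2^2+\epsilon^{-1}\|d\|_2^2\qquad(0<\epsilon\le1).\tag{2.4}
$$

To see this, differentiate (2.2) twice with $V=\chi(s/\epsilon)dn$. Since $\nabla u_i^{\hat\sigma}$ is bounded in $\Omega_0$, the energy estimate gives the bound $c^2+\|DV\|_2^2$.

The perimeter of $D_d$ is $\int_\Gamma\sqrt{(1+\kappa d)^2+d'^2}$. Hence the second derivative of $(c,d)\mapsto J(\sigma_{c,d})/\alpha$ at zero is

$$
q[c,d]=(b-a)\|d'\|_2^2-2c\int_\Gamma\kappa d+\langle p,\Lambda_2[c,d]\rangle+\alpha^{-1}|\Lambda_1[c,d]|^2.\tag{2.5}
$$

We write $q(\cdot,\cdot)$ and $\Lambda_2(\cdot,\cdot)$ for the associated bilinear forms.

**Assumption 2.1.** For some $\lambda>0$:

1. $T+Q/(ab)=\kappa$ and $Q>0$ on $\Gamma$.
2. There is a Lipschitz field $z$ on $\overline\Omega_0$ with $\operatorname{div}z=g$, $z=n$ on $\Gamma$, and $|z|\le1-\lambda\operatorname{dist}(\cdot,\Gamma)$.
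3. $q[c,d]\ge\lambda(c^2+\|d\|_{H^1}^2)$ for all $c$ and $d$.

The equation in 1 is stationarity with respect to the shape. Condition 2 is a strict form of the optimality condition $-g\in\partial\operatorname{TV}(\hat\sigma)$. It gives $\int_Dg=|\Gamma|$, which is stationarity with respect to $c$. Condition 3 involves only two-valued competitors with regular edges.

We now define the distance to $\hat\sigma$. With $z_0:=\chi(s)(1-s^2)n$, the *excess* of $\sigma$ is

$$
\mathcal E(\sigma):=\int(1-z_0\cdot\nu)\,d|D\sigma|\ \asymp\ \int_U(|\nu-n|^2+s^2)\,d|D\sigma|+|D\sigma|(\Omega\setminus U).\tag{2.6}
$$

If $a+c$ is the mean of $\sigma$ on $D\setminus U$, we put

$$
\delta(\sigma)^2:=\mathcal E(\sigma)+c^2+\int_\Omega\operatorname{dist}(\sigma,\{a+c,b\})\,dx.
$$

Since $\mathcal E(\sigma)=\operatorname{TV}(\sigma)+\int\sigma\operatorname{div}z_0$, strict convergence to $\hat\sigma$ implies $\delta\to0$.

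**Theorem 2.2.** *Suppose Assumption 2.1 holds, and let $\beta\ge0$. There are $\delta_0,C>0$ such that every $\sigma\in\mathcal A$ with $\delta=\delta(\sigma)\le\delta_0$ satisfies*

$$
\|\sigma-\hat\sigma\|_1\le C\delta,\qquad C^{-1}\delta^2\le J(\sigma)-J(\hat\sigma)\le C\delta^2,\qquad\delta^2\le C\Delta(\sigma).
$$

We prove this in Sections 3 and 4, and first draw its consequences.

### 2.3 Pinning of the relaxed method

By (2.3), the data term exerts the force $T+Q/(ab)$ on the edge. The Jacobian predicts $T+Q/b^2$ for an outward move and $T+Q/a^2$ for an inward move. If the curvature lies strictly between these two values, the subproblem rejects both moves. This is an open condition on the shape.

**Theorem 2.3.** *Suppose Assumption 2.1 holds. For every $d$ small enough in $C^3(\Gamma)$, there is $c(d)=O(\|d\|_{C^1})$ such that $\sigma_d:=\sigma_{c(d),d}$ has the following properties.*

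1. *Every run of RIPGN started at $\sigma_d$ is constant.*
2. *The point $\sigma_d$ is a strict local minimiser of $J$ on $\mathcal A$ in the $L^\infty$ topology. If $d\ne0$, then $J(\sigma_d)>J(\hat\sigma)$ and $\Delta(\sigma_d)>0$.*
3. *For all $k_0\in\mathbb N$ and $\epsilon>0$, there is a strict neighbourhood of $\sigma_d$ such that every run of RIPGN started in it satisfies $\|\sigma^k-\sigma_d\|_1\le\epsilon$ for $k\le k_0$.*

*Proof.* We have

$$
\partial_cJ(\sigma_{c,d})=\alpha\Bigl(\int_{D_d}g^{\sigma_{c,d}}-|\Gamma_d|\Bigr).\tag{2.7}
$$

This vanishes at the origin, where its $c$-derivative is $\alpha q[1,0]>0$. The implicit function theorem gives a zero $c(d)$, which is a strict local minimiser of $c\mapsto J(\sigma_{c,d})$.

Let $\varphi(\theta)$ be the angle from $n(\theta)$ to the normal of $\Gamma_d$. Let $z_d$ be $z\circ\Phi_d^{-1}$ rotated by the angle $\chi(s)\varphi(\theta)$. Then $z_d$ is the unit normal on $\Gamma_d$, and $|z_d|\le1-\frac\lambda2\operatorname{dist}(\cdot,\Gamma_d)$. By (E), the function $\varrho:=g^{\sigma_{c,d}}-\operatorname{div}z_d$ is $O(|c|+\|d\|_{C^3})$ in $L^\infty(\Omega_0)$. By (2.7), $\int_{D_d}\varrho=0$ if $c=c(d)$.

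For $\rho\in\mathcal A$, define $\rho^\circ$ by subtracting the mean of $\rho$ inside $D_d$, and subtracting $b$ outside. Suppose that $c=c(d)$, or that this mean equals $a+c$. In both cases $\int\varrho(\rho-\sigma_{c,d})=\int\varrho\rho^\circ$. Integration by parts and (P) then give, for small $(c,d)$ and some $\lambda'>0$,

$$
\operatorname{TV}(\rho)-\operatorname{TV}(\sigma_{c,d})+\int g^{\sigma_{c,d}}(\rho-\sigma_{c,d})
=\int\bigl(|D\rho|-z_d\cdot D\rho\bigr)+\int\varrho\rho^\circ\ge\lambda'\|\rho^\circ\|_1.\tag{2.8}
$$

For $c=c(d)$ and any $\beta\ge0$, this yields

$$
J_{\sigma_d}(\rho,0)-J(\sigma_d)\ge\alpha\lambda'\|\rho^\circ\|_1+\tfrac12|\Lambda'(\sigma_d)(\rho-\sigma_d)|^2 .\tag{2.9}
$$

By (2.7), $\Lambda'(\sigma_d)1_{D_d}\ne0$. So the right side vanishes only for $\rho=\sigma_d$, which proves 1.

For 2, let $\rho$ be close to $\sigma_d$ in $L^\infty$, and write $\rho=\sigma_{c,d}+\rho^\circ$. By (2.1), (E) and the energy estimate, the linearisation error of $\Lambda$ at $\sigma_{c,d}$ is $O(\|\rho^\circ\|_2^2)$. Hence (2.8) gives

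$$
J(\rho)-J(\sigma_{c,d})\ge(\alpha\lambda'-C\|\rho^\circ\|_\infty)\|\rho^\circ\|_1 .
$$

Together with the minimality of $c(d)$, this proves strict local minimality. The other claims in 2 follow from Theorem 2.2.

For 3, let $\sigma_m\to\sigma_d$ strictly, and let $J_{\sigma_m}(\rho_m,0)\le J(\sigma_m)$. This inequality remains true with $\beta=0$, and it bounds $\operatorname{TV}(\rho_m)$. By lower semicontinuity, every $L^1$ accumulation point $\rho$ satisfies $J_{\sigma_d}(\rho,0)\le J(\sigma_d)$ with $\beta=0$. So $\rho=\sigma_d$ by (2.9).

The same inequality now gives $\limsup\operatorname{TV}(\rho_m)\le\operatorname{TV}(\sigma_d)$. Thus $\rho_m$, and all convex combinations of $\rho_m$ and $\sigma_m$, converge strictly to $\sigma_d$. Induction over $k$ proves 3. ∎

**Remark (No mesh-independent rate).** Every strict neighbourhood of $\sigma_d$ contains smooth conductivities, and piecewise linear ones on all sufficiently fine shape-regular meshes. Every sublevel set $\{J<J(\hat\sigma)+\epsilon_0\}$ contains some $\sigma_d\ne\hat\sigma$. So no bound on $\|\sigma^k-\hat\sigma\|_1$ that tends to zero can hold for RIPGN uniformly over such a set and over meshes. This is consistent with the fixed-mesh theorem of [18].

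### 2.4 Convergence of the transported method

**Theorem 2.4.** *Let $\{\sigma^k\}$ be generated by Algorithm 2.1 with any $\beta\ge0$.*

1. *For arbitrary data and $\sigma^0$, the values $J(\sigma^k)$ decrease and $\sum_k\Delta(\sigma^k)^2<\infty$. Every subsequence has a further subsequence that converges strictly to a point with $\Delta=0$.*
2. *Suppose Assumption 2.1 holds and $\hat\sigma$ is the unique minimiser of $J$ on $\mathcal A$. There are $\epsilon_0,C>0$ such that, whenever $J(\sigma^0)\le J(\hat\sigma)+\epsilon_0$,*

$$
J(\sigma^k)-J(\hat\sigma)\le\frac Ck,\qquad\|\sigma^k-\hat\sigma\|_1\le\frac C{\sqrt k}\qquad(k\ge1).
$$

*Proof.* Since $|\operatorname{TV}^\sharp(\sigma)V|\le\frac12\operatorname{TV}(\sigma)$, both $\Delta_k$ and $\alpha\operatorname{TV}(\rho^k)$ are at most $\frac32J(\sigma^0)$. Let $\sigma(w)$ be the trial point in step 2. The second expression in (2.2) is convex in $D\sigma$, so

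$$
\operatorname{TV}(\sigma(w))\le(1-w)\operatorname{TV}(\sigma^k)+w\operatorname{TV}(\rho^k)+w\operatorname{TV}^\sharp(\sigma^k)V^k+O(w^2).
$$

By the first expression, $w\mapsto\Lambda(\sigma(w))$ has uniformly bounded second derivatives. Therefore

$$
J(\sigma(w))\le J(\sigma^k)-w\Delta_k+C_1w^2,
$$

where $C_1$ depends on the iterates only through a bound for $J(\sigma^0)$. The accepted step is thus at least $\min\{1,\Delta_k/(4C_1)\}$, and

$$
J(\sigma^k)-J(\sigma^{k+1})\gtrsim\Delta(\sigma^k)^2.\tag{2.10}
$$

This gives summability.

By compactness in BV, pass to a subsequence with $\sigma^k\to\sigma$ in $L^1$. Then

$$
J(\sigma^k)\le J_{\sigma^k}(\sigma,0)+\Delta(\sigma^k)\to J(\sigma),
$$

so the convergence is strict. By Reshetnyak's continuity theorem, $J_{\sigma^k}(\rho,V)\to J_\sigma(\rho,V)$ for each $(\rho,V)$. Hence $\Delta(\sigma)=0$, which proves 1.

In 2, every minimising sequence converges strictly to $\hat\sigma$. For small $\epsilon_0$, we therefore have $\delta\le\delta_0$ on the whole sublevel set. Put $r_k:=J(\sigma^k)-J(\hat\sigma)$. Theorem 2.2 and (2.10) give $r_k-r_{k+1}\gtrsim r_k^2$. Hence $1/r_{k+1}-1/r_k\gtrsim1$ as long as $r_{k+1}>0$, and $r_k\lesssim1/k$. The $L^1$ bound follows from Theorem 2.2. ∎

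## 3 Expansion of the forward map around an edge

From here on, $\gamma>0$ is a small exponent independent of $\sigma$ and $\delta$. It may decrease finitely many times. Define

$$
\mathcal L(\sigma,\sigma'):=\int(\sigma-\sigma')\mathbf T+\Bigl(\frac1{\sigma'}-\frac1\sigma\Bigr)\mathbf Q\;dx.
$$

This treats a thin layer as conductors in parallel for the tangential field, and in series for the normal current.

**Proposition 3.1.** *Let $\delta>0$ be small. Let $\sigma\in\mathcal A$, $c\in\mathbb R$, $d\in C^\infty(\Gamma)$ and $\tilde\sigma:=\sigma_{c,d}$ satisfy*

$$
|c|+\|d\|_{H^1}\lesssim\delta,\qquad\mathcal E(\sigma)+\|\sigma-\tilde\sigma\|_1\lesssim\delta^2.
$$

*Let $\bar d$ be the mollification of $d$ at scale $\delta^{1/2}$, and let $\bar\sigma:=\sigma_{c,\bar d}$. Then*

$$
\Lambda(\sigma)=\Lambda(\hat\sigma)+\Lambda_1[c,d]+\tfrac12\Lambda_2[c,\bar d]+\mathcal L(\sigma,\tilde\sigma)+O(\delta^{2+\gamma}).\tag{3.1}
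$$

*Moreover, there is $W\ge0$ with $\|W\|_2^2\lesssim\delta^{2+\gamma}$ such that*

$$
|G^\sigma-G^{\hat\sigma}|+|g^\sigma-g|\lesssim W+W^2+|\sigma-\hat\sigma|+\delta^{5/8}\quad\text{in }\Omega_0,\tag{3.2}
$$

$$
\|g^\sigma-g^{\bar\sigma}\|_{L^1(\Omega_0)}\lesssim\delta^{9/8}.\tag{3.3}
$$

*Proof.* The usual estimates for mollifiers give

$$
\|d-\bar d\|_2\lesssim\delta^{3/2},\quad\|\bar d\|_{C^1}\lesssim\delta^{3/4},\quad\|\bar d\|_{C^{1,1/4}}\lesssim\delta^{5/8},\quad\|\bar d\|_{C^{2,1/4}}\lesssim\delta^{1/8}.\tag{3.4}
$$

So (E) applies to $\bar\sigma$, and $\|\sigma-\bar\sigma\|_1\lesssim\delta^{3/2}$.

Inside $U$, rotate $(\tau,n)$ by the angle $\varphi(\theta)$ that makes it tangent and normal to $\Gamma_{\bar d}$. Outside $U$, leave it unchanged. Call the result $(\bar\tau,\bar n)$, and put

$$
e_i:=\partial_{\bar\tau}u_i^\sigma,\quad j_i:=\sigma\partial_{\bar n}u_i^\sigma,\quad
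\bar e_i:=\partial_{\bar\tau}u_i^{\bar\sigma},\quad\bar j_i:=\bar\sigma\partial_{\bar n}u_i^{\bar\sigma}.
$$

The fields $\bar\tau$, $\bar e_i$ and $\bar j_i$ are uniformly Lipschitz in $U$. By (E) and (3.4),

$$
|\bar e_i-\partial_\tau u_i^{\hat\sigma}|+|\bar j_i-\hat\sigma\partial_nu_i^{\hat\sigma}|\lesssim\delta^{5/8}\quad\text{in }\Omega_0.\tag{3.5}
$$

**Step 1: weak estimates.** Fix $i$. Put $\omega:=u_i^\sigma-u_i^{\bar\sigma}$ and $F:=(\sigma-\bar\sigma)\nabla u_i^\sigma$. The energy estimate gives $\|\nabla\omega\|_2\lesssim\|\sigma-\bar\sigma\|_2\lesssim\delta^{3/4}$. Hence

$$
\|F\|_{4/3}\lesssim\|\sigma-\bar\sigma\|_{4/3}+\|\sigma-\bar\sigma\|_4\|\nabla\omega\|_2\lesssim\delta^{9/8}.
$$

For $\Xi\in L^4(\Omega_1)$, let $\psi$ solve the weak problem for $\bar\sigma$ with zero voltages and right side $v\mapsto\int\Xi\cdot\nabla v$. Then $\int\Xi\cdot\nabla\omega=-\int F\cdot\nabla\psi$. So (E) gives $\|\nabla\omega\|_{L^{4/3}(\Omega_1)}\lesssim\delta^{9/8}$.

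Since $\Omega$ is simply connected, both currents have stream functions. Their difference $\omega^*$ satisfies

$$
\nabla^\perp\omega^*=\sigma\nabla u_i^\sigma-\bar\sigma\nabla u_i^{\bar\sigma}=\bar\sigma\nabla\omega+F.
$$

Note that $e_i-\bar e_i=\partial_{\bar\tau}\omega$ and $j_i-\bar j_i=\pm\partial_{\bar\tau}\omega^*$.

Let $v$ be $\omega$ or $\omega^*$, minus its mean on $\Omega_1$. Then

$$
\|\nabla v\|_2\lesssim\delta^{3/4},\qquad\|v\|_{L^4(\Omega_1)}+\|\nabla v\|_{L^{4/3}(\Omega_1)}\lesssim\delta^{9/8},\qquad\|v\|_{L^\infty(\Omega_0)}\lesssim\delta^\gamma.\tag{3.6}
$$

The $L^4$ bound is Sobolev's inequality. For the last bound, note that the stream functions solve conductivity equations with coefficients $1/\sigma$ and $1/\bar\sigma$. So $v$ is uniformly Hölder continuous by De Giorgi's theorem, and we interpolate with the $L^4$ bound.

**Step 2: tangential integration by parts.** Let $\phi(t)=t$ or $\phi(t)=1/t$, and let $f$ be any $\bar e_k$ or $\bar j_k$. We claim that

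$$
\int\bigl(\phi(\sigma)-\phi(\bar\sigma)\bigr)f\,\partial_{\bar\tau}v=O(\delta^{2+\gamma}).\tag{3.7}
$$

Split the integral using $\chi$ and $1-\chi$. Where $\chi\ne1$, the function $\bar\sigma$ is locally constant. So (2.6) and the embedding $BV\subset L^2$ show that $\sigma-\bar\sigma$ is $O(\delta^2)$ in $L^2$ there. This part is $O(\delta^{11/4})$.

In the other part we integrate by parts. We have $\bar\tau\cdot D\phi(\bar\sigma)=0$, and $|\bar\tau\cdot D\phi(\sigma)|\lesssim|\bar\tau\cdot\nu|\,|D\sigma|$ by the chain rule. This part is therefore bounded by a multiple of

$$
\Bigl(\int_Uv^2\,d|D\sigma|\Bigr)^{1/2}\Bigl(\int_U(\bar\tau\cdot\nu)^2\,d|D\sigma|\Bigr)^{1/2}+\|v\|_{L^4(\Omega_1)}\|\sigma-\bar\sigma\|_{4/3}.
$$

The last term is $O(\delta^{9/4})$. For bounded continuous $\psi\ge0$ in $W^{1,1}(U)$, the definition of the excess gives

$$
\int_U\psi\,d|D\sigma|\le\|\psi\|_\infty\mathcal E(\sigma)-\int\sigma\operatorname{div}(\psi z_0).
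$$

With $\psi=v^2$, (3.6) gives $\int_Uv^2\,d|D\sigma|\lesssim\delta^{2+2\gamma}+\delta^{9/4}$.

With $\psi=\varphi^2$, we have $z_0\cdot\nabla\psi=0$ and $\|\varphi\|_2\lesssim\delta$. So $\int_U\varphi^2\,d|D\sigma|\lesssim\delta^2$. Since $|\bar\tau\cdot\nu|\le|\nu-n|+|\varphi|$, we obtain $\int_U(\bar\tau\cdot\nu)^2\,d|D\sigma|\lesssim\delta^2$. This proves (3.7).

**Step 3: the data.** In the frame $(\bar\tau,\bar n)$, identity (2.1) reads

$$
\Lambda(\sigma)_{ik}-\Lambda(\bar\sigma)_{ik}=\int(\sigma-\bar\sigma)e_i\bar e_k+\Bigl(\frac1{\bar\sigma}-\frac1\sigma\Bigr)j_i\bar j_k.
$$

By (3.7), we may replace $e_i,j_i$ by $\bar e_i,\bar j_i$. By (3.5), we may then use the fields of $\hat\sigma$, at a cost $O(\delta^{3/2+5/8})$. Thus

$$
\Lambda(\sigma)-\Lambda(\bar\sigma)=\mathcal L(\sigma,\tilde\sigma)+\mathcal L(\tilde\sigma,\bar\sigma)+O(\delta^{2+\gamma}).
$$

Where $\tilde\sigma\ne\bar\sigma$, we have $|s|\lesssim\delta$ and $\tilde\sigma\bar\sigma=(a+c)b$. Hence $\mathcal L(\tilde\sigma,\bar\sigma)=\Lambda_1[0,d-\bar d]+O(\delta^{5/2})$. Taylor's formula in $\mathbb R\times C^1$ gives

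$$
\Lambda(\bar\sigma)=\Lambda(\hat\sigma)+\Lambda_1[c,\bar d]+\tfrac12\Lambda_2[c,\bar d]+O(\delta^{9/4}),
$$

and (3.1) follows.

**Step 4: the fields.** Testing both equations with $\omega$ gives $\int(\sigma\nabla u_i^\sigma-\bar\sigma\nabla u_i^{\bar\sigma})\cdot\nabla\omega\le0$. The integrand equals

$$
\sigma(e_i-\bar e_i)^2+\frac{(j_i-\bar j_i)^2}\sigma+(\sigma-\bar\sigma)\bar e_i(e_i-\bar e_i)+\Bigl(\frac1\sigma-\frac1{\bar\sigma}\Bigr)\bar j_i(j_i-\bar j_i).
$$

The last two terms are covered by (3.7). So $W:=\sum_i(|e_i-\bar e_i|+|j_i-\bar j_i|)$ satisfies $\|W\|_2^2\lesssim\delta^{2+\gamma}$.

Since $\nabla u_i^\sigma=e_i\bar\tau+j_i\bar n/\sigma$, (3.5) gives

$$
|\nabla u_i^\sigma-\nabla u_i^{\hat\sigma}|\lesssim W+|\sigma-\hat\sigma|+\delta^{5/8}.
$$

Together with $\Lambda(\sigma)-\Lambda(\hat\sigma)=O(\delta)$, this yields (3.2). Finally, (3.3) follows from (3.6) and $\Lambda(\sigma)-\Lambda(\bar\sigma)=O(\delta^{3/2})$. ∎

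## 4 Growth of the objective and the error bound

Fix $\sigma\in\mathcal A$ with $\delta=\delta(\sigma)$ small, and let $a':=a+c$ be its mean on $D\setminus U$. The total variation of $\sigma$ is bounded. So (P), (2.6) and the Cauchy–Schwarz inequality give

$$
\|\sigma-\sigma_{c,0}\|_1\lesssim\int\operatorname{dist}(x,\Gamma)\,d|D\sigma|\lesssim\delta.\tag{4.1}
$$

This proves the first claim of Theorem 2.2, and we may assume $\delta>0$. Put

$$
\eta:=\delta^{1/4},\quad K:=\{|s|\le\eta\},\quad Y:=\int_K(\tau\cdot\nu)^2\,d|D\sigma|,\quad S:=\int_K\operatorname{dist}(\sigma,\{a',b\})\,dx.
$$

Then $Y+S\lesssim\delta^2$. We write $K^c=\Omega\setminus K$.

### 4.1 Approximation by a sharp edge

**Lemma 4.1.** *There is $d\in C^\infty(\Gamma)$ such that, with $\tilde\sigma:=\sigma_{c,d}$,*

$$
\|d\|_{H^1}\lesssim\delta,\qquad(b-a)\|d'\|_2^2\le Y+O(\delta^{9/4}),\tag{4.2}
$$

$$
\|\sigma-\tilde\sigma\|_{L^1(K)}\lesssim S+\delta^{9/4},\qquad\|\sigma-\tilde\sigma\|_{L^2(K^c)}\lesssim\delta^{3/2},\qquad\|\sigma-\tilde\sigma\|_1\lesssim\delta^2.\tag{4.3}
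$$

*Moreover, $\int_K\operatorname{dist}(\sigma,[a',b])\lesssim\delta^{9/4}$.*

*Proof.* For almost every $\theta$, the slice $\sigma(\theta,\cdot)$ is in $BV(-2r,2r)$. Let $N(\theta)$ be its negative variation plus $|\sigma(\theta,-2r+)-a'|+|\sigma(\theta,2r-)-b|$. By (2.6), (P) and the trace inequality, $\int_\Gamma N\lesssim\delta^2$.

On the slice we have $a'-N\le\sigma\le b+N$, which proves the last claim. Also, the positive variation of the slice is at most $b-a'+N$.

Define

$$
d_0(\theta):=\frac1{b-a'}\int_{-\eta}^\eta(\sigma_{c,0}-\sigma)\,ds.
$$

Let $[\,\cdot\,]$ denote mollification on $\Gamma$ at scale $\delta^{3/2}$, and put $d:=[d_0]$. With $\pi(\theta,s)=\theta$, we have

$$
(b-a')|Dd_0|\le\pi_\#(1_K|\tau\cdot\nu||D\sigma|).
$$

In particular $|Dd_0|(\Gamma)\lesssim\delta$, so $\|d-d_0\|_1\lesssim\delta^{5/2}$. By the Cauchy–Schwarz inequality,

$$
(b-a')^2|d'|^2\le\bigl[\pi_\#(1_K(\tau\cdot\nu)^2|D\sigma|)\bigr]\,\bigl[\pi_\#(1_K|D\sigma|)\bigr].
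$$

The first factor has integral $Y$. For the second, write $|D\sigma|=n\cdot D\sigma+(1-n\cdot\nu)|D\sigma|$. The bound on the positive variation shows that $\pi_\#(1_K|D\sigma|)$ is at most $(1+C\eta)(b-a')\,d\theta$ plus a measure of mass $O(\delta^2)$. So the second factor is at most $b-a+O(\delta^{1/4})$. Together with (4.1), this gives (4.2). In particular $\|d\|_\infty\lesssim\delta\ll\eta$, so $\tilde\sigma=\sigma_{c,0}$ on $K^c$.

Each slice is uniformly within $CN$ of a nondecreasing function with values in $[a',b]$. Round that function to the nearer of $a'$ and $b$. The result is a step function, whose $L^1(-\eta,\eta)$ distance from the slice is at most

$$
\int_{-\eta}^\eta\operatorname{dist}(\sigma,\{a',b\})\,ds+C\eta N.
$$

Comparing integrals, moving the step to $d_0(\theta)$ at most doubles this bound. Integrating in $\theta$ gives the first estimate of (4.3).

The second estimate follows from (P) and $|D\sigma|(K^c)\lesssim\delta^2/\eta^2$. For the third, use $|\sigma-\tilde\sigma|\lesssim\operatorname{dist}(\sigma,\{a',b\})+|\sigma-\tilde\sigma|^2$ on $K^c$. ∎

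Proposition 3.1 now applies to $(\sigma,c,d)$. We use its notation $\bar d$ and $\bar\sigma$, and write $X:=(c,\bar d)$.

### 4.2 Quadratic growth

We first make the field $z$ equal to $n$ on all of $K$. Let $\Psi(\theta,s)=(\theta,0)$ on $K$. Elsewhere in $U$ let $\Psi(\theta,s)=(\theta,s-\eta\chi(s)\operatorname{sign}s)$, and let $\Psi=\mathrm{Id}$ outside $U$. The Lipschitz field $z_\eta:=z\circ\Psi$ satisfies

- $z_\eta=n$ and $\operatorname{div}z_\eta=\kappa+O(\eta)$ on $K$;
- $|z_\eta|\le1-\lambda\operatorname{dist}(\cdot,K)$ and $\operatorname{div}z_\eta=g+O(\eta)$ on $\overline\Omega_0\setminus K$.

Put $B:=\int(1-z_\eta\cdot\nu)\,d|D\sigma|$. Then $Y\le2B$, and $\|\sigma-\tilde\sigma\|_{L^1(K^c)}\lesssim B$ by (P). Moreover,

$$
\mathcal E(\sigma)-B=\int(z_\eta-z_0)\cdot D\tilde\sigma-\int\operatorname{div}(z_\eta-z_0)(\sigma-\tilde\sigma)=O\bigl(\|d\|_2^2+\|\sigma-\tilde\sigma\|_1\bigr).
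$$

We use (4.3) and (3.4), and absorb terms of order $\delta^{9/4}$. This gives

$$
B\lesssim\delta^2\lesssim B+S+c^2+\|\bar d\|_2^2.\tag{4.4}
$$

Integration by parts also gives

$$
\operatorname{TV}(\sigma)=B+(b-a')\Bigl(|\Gamma|+\int_\Gamma\kappa d\Bigr)-\int_K\kappa(\sigma-\tilde\sigma)-\int_{K^c}g(\sigma-\tilde\sigma)+O(\delta^{9/4}).\tag{4.5}
$$

Next split $\mathcal L(\sigma,\tilde\sigma)=\mathcal L_K+\mathcal L_{K^c}$ according to the domain of integration. For both values $\tilde\sigma\in\{a',b\}$,

$$
\frac1{\tilde\sigma}-\frac1\sigma=\frac{\sigma-\tilde\sigma}{a'b}+\frac{(\sigma-a')(b-\sigma)}{a'b\sigma}.
$$

Define

$$
H:=\int_KQ\,\frac{(\sigma-a')(b-\sigma)}{a'b\sigma}\,dx.
$$

Assumption 2.1(1) and (4.3) yield

$$
\langle p,\mathcal L_K\rangle=\int_K\kappa(\sigma-\tilde\sigma)+H+O(\delta^{9/4}),\qquad
\langle p,\mathcal L_{K^c}\rangle=\int_{K^c}g(\sigma-\tilde\sigma)+O(\delta^3).\tag{4.6}
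$$

The term $H$ is the cost of smearing the edge. Since $Q>0$ on $\Gamma$, the last claim of Lemma 4.1 gives, for some $\lambda_1>0$,

$$
\lambda_1S-C\delta^{9/4}\le H\le C\delta^2.\tag{4.7}
$$

Now write

$$
\frac{J(\sigma)-J(\hat\sigma)}\alpha=\operatorname{TV}(\sigma)-(b-a)|\Gamma|+\langle p,\Lambda(\sigma)-\Lambda(\hat\sigma)\rangle+\frac{|\Lambda(\sigma)-\Lambda(\hat\sigma)|^2}{2\alpha}.
$$

Insert (3.1), (4.5), (4.6) and

$$
\langle p,\Lambda_1[c,d]\rangle=c|\Gamma|-(b-a)\int_\Gamma\kappa d.\tag{4.8}
$$

In the quadratic terms, $d$ may be replaced by $\bar d$ at a cost $O(\delta^{5/2})$. Comparison with (2.5) gives

$$
\frac{J(\sigma)-J(\hat\sigma)}\alpha=\Bigl(B-\frac{b-a}2\|\bar d'\|_2^2\Bigr)+H+\frac12q[X]+O(\delta^{2+\gamma}).
$$

All terms on the right are $O(\delta^2)$, which is the upper bound in Theorem 2.2. By (4.2), $Y\le2B$ and $\|\bar d'\|_2\le\|d'\|_2$, the bracket is at least $-C\delta^{9/4}$. So Assumption 2.1(3) and (4.7) give

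$$
B+S+c^2+\|\bar d\|_{H^1}^2\lesssim J(\sigma)-J(\hat\sigma)+C\delta^{2+\gamma}.
$$

By (4.4), the lower bound follows for small $\delta$.

### 4.3 The predicted decrease

It remains to prove $\delta^2\lesssim\Delta:=\Delta(\sigma)$. We may assume $\Delta\le\delta^2$. Put $\Theta:=\delta\sqrt\Delta+\delta^{2+\gamma}$. It suffices to show $\delta^2\lesssim\Theta$.

For $(\rho,V)\in\mathcal A\times\mathcal V$, let

$$
\ell(\rho,V):=\operatorname{TV}(\sigma)-\operatorname{TV}(\rho)+\int g^\sigma(\sigma-\rho)-\operatorname{TV}^\sharp(\sigma)V-\alpha^{-1}\langle\Lambda(\sigma)-y,\Lambda^\sharp(\sigma)V\rangle,
$$

$$
R^2:=|\Lambda'(\sigma)(\rho-\sigma)+\Lambda^\sharp(\sigma)V|^2+\beta\|\rho-\sigma\|_2^2.
$$

Evaluating $J_\sigma$ at $(\sigma+t(\rho-\sigma),tV)$ gives $\Delta\ge t\alpha\ell-t^2R^2/2$ for $0<t\le1$. Optimising in $t$,

$$
\alpha\ell(\rho,V)\le2\Delta+2R\sqrt\Delta.\tag{4.9}
$$

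We apply this to three test pairs.

**Sharpening.** Take $(\rho,V)=(\tilde\sigma,0)$. By (3.2) and (4.3), $R\lesssim\delta$. Also,

$$
\ell(\tilde\sigma,0)=B-\int\bigl(|D\tilde\sigma|-n\cdot D\tilde\sigma\bigr)+\int(g^\sigma-\operatorname{div}z_\eta)(\sigma-\tilde\sigma).
$$

The middle term is $O(\|d'\|_2^2)$. By (3.2),

$$
|g^\sigma-\operatorname{div}z_\eta|\lesssim1_K+\eta+W+W^2+1_{K^c}|\sigma-\tilde\sigma|.
$$

So the last term is $O(S+\delta^{2+\gamma})$ by (4.3). Hence $|\ell(\tilde\sigma,0)|\lesssim\delta^2$, and (4.9) and (4.2) give

$$
B\lesssim Y+S+\Theta.\tag{4.10}
$$

**Changing the contrast.** Take $(\rho,V)=(\sigma_{c\pm t_0,d},0)$ for a small fixed $t_0>0$. Then $R\lesssim1$ and

$$
\ell(\rho,0)=\ell(\tilde\sigma,0)\mp t_0\Bigl(\int_{D_d}g^\sigma-|\Gamma_d|\Bigr).
$$

By (4.9), the bracket is $O(\sqrt\Delta+\delta^2)$. By (3.3) and (3.4), it differs from $\int_{D_{\bar d}}g^{\bar\sigma}-|\Gamma_{\bar d}|$ by $O(\delta^{9/8})$. By (2.7) and Taylor's formula, the latter equals $q(X,(1,0))+O(\delta^{3/2})$. Multiplying by $c$, we obtain

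$$
|q(X,(c,0))|\lesssim\Theta.\tag{4.11}
$$

**Compressing towards $\Gamma$.** Choose $\eta'\in(\eta,2\eta)$ so that the set $\{\eta<|s|<\eta'\}$ has Lebesgue measure and $|D\sigma|$-measure at most $\delta^3$. Take an odd $\xi\in C_c^\infty(-r,r)$ with

$$
\xi(s)=s\ \text{ for }|s|\le\eta,\qquad|\xi|\le2\eta,\qquad|\xi'|\le1,\qquad|\xi'(s)|\lesssim\eta\ \text{ for }|s|\ge\eta'.
$$

Put $V:=\xi(s)n$ and $\kappa_s:=\kappa/(1+\kappa s)$. Then $DV=\xi'\,n\otimes n+\xi\kappa_s\,\tau\otimes\tau$, so $tV\in\mathcal V$ for $|t|\le\frac12$. We have

$$
\operatorname{TV}^\sharp(\sigma)V=\int\bigl(\xi'(\tau\cdot\nu)^2+\xi\kappa_s(n\cdot\nu)^2\bigr)\,d|D\sigma|=Y+\int\xi\kappa_s\,n\cdot D\sigma+O(\delta^{9/4}).
$$

Since $\operatorname{div}(\xi\kappa_sn)=\xi'\kappa_s$, comparison with $\tilde\sigma$ gives

$$
\operatorname{TV}^\sharp(\sigma)V=Y+(b-a')\int_\Gamma\kappa d-\int_K\kappa(\sigma-\tilde\sigma)+O(\delta^{9/4}).\tag{4.12}
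$$

To find $\Lambda^\sharp(\sigma)V$, we apply Proposition 3.1 along the whole path $\sigma_{tV}$, $|t|\le\frac12$. The map $\mathrm{Id}+tV$ preserves $\theta$ and changes $|s|$ by a bounded factor. Its differential is diagonal in the frame $(\tau,n)$, with entries in $[\frac12,\frac32]$. Hence $\mathcal E(\sigma_{tV})\lesssim\delta^2$ by (2.6).

Further, $\tilde\sigma_{tV}=\sigma_{c,(1+t)d}$ and $\|\sigma_{tV}-\tilde\sigma_{tV}\|_1\lesssim\delta^2$. A change of variables in $\mathcal L$ now gives, uniformly in $t$,

$$
\Lambda(\sigma_{tV})=\Lambda(\hat\sigma)+\Lambda_1[c,(1+t)d]+\tfrac12\Lambda_2[c,(1+t)\bar d]+(1+t)\mathcal L_K+\mathcal L_{K^c}+O(\delta^{2+\gamma}).
$$

This expansion may be differentiated. By (2.2), each $t$-derivative of the remainder $\varrho(t)$ is bounded independently of $\sigma$ and $\delta$. The interpolation inequality

$$
|\varrho'(0)|\le C_m\bigl(\|\varrho\|_\infty^{1-1/m}\|\varrho^{(m)}\|_\infty^{1/m}+\|\varrho\|_\infty\bigr),
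$$

with a large fixed $m$, therefore yields, for a smaller $\gamma$,

$$
\Lambda^\sharp(\sigma)V=\Lambda_1[0,d]+\Lambda_2(X,(0,\bar d))+\mathcal L_K+O(\delta^{2+\gamma}).\tag{4.13}
$$

Now take the test pair $(\sigma,-V/2)$, for which $R\lesssim\delta$. By (3.1), $\Lambda(\sigma)-y=\alpha p+\Lambda_1[c,d]+O(\delta^2)$. Combining this with (4.6), (4.8), (4.12) and (4.13), we get

$$
2\ell(\sigma,-V/2)=\bigl(Y-(b-a)\|\bar d'\|_2^2\bigr)+H+q(X,(0,\bar d))+O(\delta^{2+\gamma}).
$$

Hence (4.9) and (4.11) give

$$
\bigl(Y-(b-a)\|\bar d'\|_2^2\bigr)+H+q[X]\le C\Theta.
$$

By (4.2), (4.7) and Assumption 2.1(3), it follows that

$$
Y+S+c^2+\|\bar d\|_{H^1}^2\lesssim\Theta.
$$

Then $B\lesssim\Theta$ by (4.10), and $\delta^2\lesssim\Theta$ by (4.4). This completes the proof of Theorem 2.2. ∎

## 5 Application to circular inclusions

We now use the continuum model with the Frobenius norm. Let $D\Subset\Omega_0$ be any disc, and let $\sigma_{\min}<a<b$. After translation and scaling, $D$ is the unit disc and $\Omega\subset B(0,R_0)$. In this section $(r,\theta)$ are polar coordinates.

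With $A_\pm:=(b\pm a)/(2b)$, the functions

$$
v_k:=\begin{cases}r^ke^{\mathrm ik\theta},&r\le1,\\(A_+r^k+A_-r^{-k})e^{\mathrm ik\theta},&r>1,\end{cases}\qquad k\ge1,
$$

solve the conductivity equation for $\hat\sigma$. Let $f_1,f_2,\dots$ be any sequence that contains the traces of all $\operatorname{Re}v_k$ and $\operatorname{Im}v_k$ and has dense span in $H^{1/2}(\partial\Omega)/\mathbb R$. If $\Omega$ is a disc concentric with $D$, these traces are multiples of the usual trigonometric patterns. We apply the first $M$ voltages.

**Theorem 5.1.** *There are $M_1\in\mathbb N$, $\alpha_1,C>0$ and a diagonal matrix $p$ (padded with zeros as $M$ grows) such that the following hold for all $M\ge M_1$ and $0<\alpha\le\alpha_1$.*

1. *For $y=\Lambda(\hat\sigma)-\alpha p$, Assumption 2.1 holds and $\hat\sigma$ is the unique minimiser of $J$ on $\mathcal A$.*
2. *The conductivity $\hat\sigma$ is the unique minimiser of $\operatorname{TV}$ on $\{\sigma\in\mathcal A\mid\Lambda(\sigma)=\Lambda(\hat\sigma)\}$.*
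3. *If $|y-\Lambda(\hat\sigma)|\le\epsilon$ and $\alpha\le\alpha_1/4$, every minimiser $\sigma$ of $J$ on $\mathcal A$ satisfies $\|\sigma-\hat\sigma\|_1^2\le C(\epsilon^2/\alpha+\alpha)$. For $\alpha=\epsilon$, the error is thus $O(\sqrt\epsilon)$.*

*Proof.* **Construction of $p$.** We have $|\nabla v_k|^2=2k^2g_k(r)$, where

$$
g_k=r^{2k-2}\ \text{ for }r<1,\qquad g_k=A_+^2r^{2k-2}+A_-^2r^{-2k-2}\ \text{ for }r>1.
$$

A diagonal $p$ with equal weights on $\operatorname{Re}v_k$ and $\operatorname{Im}v_k$ produces any finite combination $g$ of the $g_k$. On $\Gamma$ we then have $T=g(1-)/2$ and $Q=a^2g(1-)/2$. So Assumption 2.1(1) holds if $g(1-)=1/A_+$.

We claim that the span of the $g_k$ is dense in

$$
\mathcal X:=\{g\in C[0,1]\times C[1,R_0]\mid g(1+)=(A_+^2+A_-^2)\,g(1-)\}.
$$

Suppose measures $m_-$ on $[0,1]$ and $m_+$ on $[1,R_0]$ together annihilate every $g_k$. With $\iota(r)=1/r$, the measure

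$$
m_-+A_+^2m_++A_-^2\iota_\#(r^{-4}m_+)
$$

annihilates all polynomials in $r^2$, so it is zero. Hence $m_+$ vanishes on $(1,R_0]$, and then $m_-$ vanishes on $[0,1)$. The remaining atoms satisfy $m_-\{1\}=-(A_+^2+A_-^2)m_+\{1\}$, so they annihilate $\mathcal X$. This proves the claim.

Choose a continuous $Z_*$ that is $C^1$ on $[0,1]$ and on $[1,R_0]$ and vanishes near zero. Require $Z_*(1)=1$, $0\le Z_*<1$ elsewhere, and

$$
Z_*'(1-)=\frac1{A_+}-1>0,\qquad Z_*'(1+)=\frac{A_+^2+A_-^2}{A_+}-1<0.
$$

These signs hold because $A_++A_-=1$ and $0<A_-<A_+$. Then $g_*:=(rZ_*)'/r$ lies in $\mathcal X$.

Approximate $g_*$ uniformly by $g$ in the span, keeping the two continuous linear constraints $g(1-)=1/A_+$ and $\int_0^1gr\,dr=1$. Then $Z(r):=r^{-1}\int_0^rg(t)t\,dt$ is close to $Z_*$ in $C^1$ on both intervals, and $Z(1)=1$. For a close enough approximation, $z:=Z(r)x/r$ satisfies Assumption 2.1(2). We fix the corresponding $p$.

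**Second variation.** By (2.4) and (2.5), uniformly in $\alpha$ and large $M$,

$$
q[c,d]\ge\tfrac{b-a}2\|d'\|_2^2-C(c^2+\|d\|_2^2)+\alpha^{-1}|\Lambda_1[c,d]|^2.\tag{5.1}
$$

By (2.3), the value of $\Lambda_1[c,d]$ on the pair $(v_k,\overline{v_l})$ is

$$
2\pi kc\,1_{k=l}-2A_+(b-a)kl\int_\Gamma d\,e^{\mathrm i(k-l)\theta}d\theta.
$$

Suppose all these numbers vanish. The cases $k\ne l$ show that $d$ is constant. The cases $k=l=1$ and $k=l=2$ then give $c=d=0$.

Suppose that Assumption 2.1(3) fails for $M=m$, $\alpha=1/m$ and all large $m$. Then there are $(c_m,d_m)$ of unit norm in $\mathbb R\times H^1$ with $q[c_m,d_m]\le1/m$. By (5.1) and the injectivity just shown, they converge weakly to zero. Hence $c_m\to0$, $\|d_m\|_2\to0$ and $\|d_m'\|_2\to1$, which contradicts (5.1).

So the assumption holds for some $(M_0,\alpha_0)$. By monotonicity it holds for all $M\ge M_0$ and $\alpha\le\alpha_0$.

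**Global minimality.** For the data in 1, $(J(\sigma)-J(\hat\sigma))/\alpha$ equals

$$
\mathcal F_{M,\alpha}(\sigma):=\operatorname{TV}(\sigma)-\operatorname{TV}(\hat\sigma)+\langle p,\Lambda(\sigma)-\Lambda(\hat\sigma)\rangle+\frac{|\Lambda(\sigma)-\Lambda(\hat\sigma)|^2}{2\alpha}.
$$

This is nondecreasing in $M$ and in $1/\alpha$. Theorem 2.2 for $(M_0,\alpha_0)$ therefore gives $\mathcal F_{M,\alpha}\gtrsim\|\sigma-\hat\sigma\|_1^2$ on a fixed set $\{\delta\le\delta_0\}$.

Suppose that for all large $m$ there is $\sigma_m$ outside this set with $\mathcal F_{m,1/m}(\sigma_m)\le1/m$. Then $\operatorname{TV}(\sigma_m)$ is bounded, and every $L^1$ accumulation point has the same Dirichlet-to-Neumann map as $\hat\sigma$.

On a bounded simply connected planar domain, this map determines any measurable conductivity bounded above and away from zero [6]. So $\sigma_m\to\hat\sigma$ in $L^1$. The bound on $\mathcal F_{m,1/m}$ then makes the convergence strict, which contradicts $\delta(\sigma_m)>\delta_0$.

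Since $\mathcal A$ is bounded in $L^1$, we conclude that for some $(M_1,\alpha_1)$,

$$
\|\sigma-\hat\sigma\|_1^2\le C\mathcal F_{M_1,\alpha_1}(\sigma)\qquad(\sigma\in\mathcal A).\tag{5.2}
$$

This proves 1 and 2.

For 3, put $t:=|\Lambda(\sigma)-\Lambda(\hat\sigma)|$. From $J(\sigma)\le J(\hat\sigma)$ we get $\operatorname{TV}(\sigma)-\operatorname{TV}(\hat\sigma)\le\epsilon^2/\alpha-t^2/(4\alpha)$. Hence

$$
\mathcal F_{M_1,\alpha_1}(\sigma)\le\frac{\epsilon^2}\alpha+|p|t-\frac{t^2}{8\alpha}\le\frac{\epsilon^2}\alpha+2\alpha|p|^2,
$$

and (5.2) finishes the proof. ∎

By Proposition A.1, Theorems 2.3 and 2.4(2) therefore apply to a nonempty open set of data for each such $M$ and $\alpha$.

## 6 Conclusions

Near a non-degenerate sharp minimiser of (1.1), ordinary criticality does not determine the position of the edge. No choice of relaxation or proximal parameter changes this. Once deformations are included, the predicted decrease of the convex subproblem bounds the error in the objective. This gives a convergence rate in BV with $\beta=0$.

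The results are restricted to the plane, one resistive inclusion, a known conductivity near the boundary, and exact forward solves. Convergence to the minimiser is local, and $M_1$ in Theorem 5.1 is not explicit. We have not tested Algorithm 2.1 numerically. Its finite element analysis, a linear rate, and the three-dimensional case remain open.

## A Stability with respect to the data

**Proposition A.1.** *Suppose Assumption 2.1 holds for the data $y$, and $\hat\sigma$ is the unique minimiser. For all $y'$ near $y$, the minimiser is unique, equals $\sigma_{c,d}$ for some $d\in C^\infty(\Gamma)$, and satisfies Assumption 2.1. Moreover, $|c|+\|d\|_{C^5}\lesssim|y'-y|$.*

*Proof.* Consider the two stationarity equations for $\sigma_{c,d}$. They are the vanishing of (2.7) and the equation of Assumption 2.1(1) on $\Gamma_d$, pulled back to $\Gamma$. By (2.2) and Schauder theory, they define a smooth map of $(c,d,y')$, with $d\in C^{5,1/4}$ and values in $\mathbb R\times C^{3,1/4}$.

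The terms containing potentials take values in $C^{4,1/4}$. So the derivative in $(c,d)$ at $(0,0,y)$ is $(c,d)\mapsto(c,-d'')$ plus a compact operator. The equations are, up to positive factors, the gradient of $J(\sigma_{c,d})$. Hence any element of the kernel has $q[c,d]=0$, and so vanishes. The derivative is therefore invertible. The implicit function theorem gives $(c,d)$, and bootstrapping in the curvature equation gives $d\in C^\infty$.

The inequality $Q>0$ persists by (E). So does Assumption 2.1(3). Indeed, after pull-back, the coefficients and fields in the expression for $q$ obtained from (2.2) converge uniformly as $y'\to y$.

For Assumption 2.1(2), start from the Piola transform

$$
z^\flat:=\bigl(D\Phi_d\,z/\det D\Phi_d\bigr)\circ\Phi_d^{-1}.
$$

Its divergence is $(g/\det D\Phi_d)\circ\Phi_d^{-1}$. On each side of $\Gamma_d$ this is $C^{1/4}$-close to the new function $g$. The trace of $z^\flat$ on $\Gamma_d$ is $C^{1,1/4}$-close to the unit normal.

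Both discrepancies can be removed by a field that is small in $C^{1,1/4}$ on each side, by the solvability of the divergence equation with Dirichlet data in Hölder spaces [11]. Inside, the compatibility condition is the vanishing of (2.7). Outside there is none, because the values on $\partial\Omega_0$ are free.

The corrected field differs from the field $z_d$ in the proof of Theorem 2.3 by a field that vanishes on $\Gamma_d$ and has small Lipschitz constant. Its modulus is therefore at most $1-\frac\lambda4\operatorname{dist}(\cdot,\Gamma_d)$.

The constants in Sections 3 and 4 involve only fixed data and bounds for $a$, $p$, $\lambda$, $\min_\Gamma Q$, the Lipschitz norm of $z$, and the $C^5$ geometry of $\Gamma$. So Theorem 2.2 holds at $\sigma_{c,d}$ with $\delta_0$ uniform in $y'$.

As $y'\to y$, all minimisers for $y'$ converge strictly to $\hat\sigma$. Their distance $\delta$ from $\sigma_{c,d}$ therefore tends to zero. For $y'$ near $y$, the growth estimate then shows that they equal $\sigma_{c,d}$. ∎
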